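# Rebalanced Splitting without Commutativity: Unconditional Stability and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator splitting lets each part of a stiff differential equation be integrated by its own solver, but it shifts the steady states. Rebalanced splitting (Speth, Green, MacNamara and Strang, 2013) removes this error with a correction that is frozen during each step. To our knowledge, its stability for all step sizes is known only for linear problems that decouple into scalar equations. We adapt an endpoint argument that Tovmasyan et al. (2026) developed for federated learning. We prove that the method is stable and converges to a steady state, for every step size, whenever one part is a symmetric dissipative linear operator and the other is a second such operator or a componentwise monotone nonlinearity. The two parts need not commute. We also prove error bounds that are independent of the stiffness of the linear part, of second order when the other part is Lipschitz. Finally, we show that convergence fails for general convex gradient flows by constructing a periodic orbit in dimension 16.

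## 1 Introduction

Many evolution equations are sums of two processes, such as diffusion and chemical reaction, for which separate solvers are available. Strang splitting (Strang, 1968) alternates between these solvers. The two processes cancel at a steady state, but neither vanishes there. Each substep therefore moves away from the steady state, and the computed solution settles at the wrong point.

Speth et al. (2013) correct this by adding a constant vector to one operator and subtracting it from the other. *Simple balanced splitting* computes this vector from the current state. It is unstable for large steps, even on scalar problems. *Rebalanced splitting* computes it from the increments of the preceding step and is designed for large steps.

The correction couples consecutive steps, so stability no longer follows from stability of the substeps. The scalar test equation covers only operators that can be diagonalized together, which is rarely true of diffusion and reaction. This leaves the basic question about the method open: is rebalanced splitting unconditionally stable when the operators do not commute, or are nonlinear?

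The same frozen correction appears in federated learning as the control variate of SCAFFOLD. Tovmasyan et al. (2026) analyze that algorithm without bounding how far a local solver moves. They prove an inequality at the endpoint of the local run and keep its negative squared-distance term. Averaging over parallel clients then produces a negative dispersion term, which absorbs the error of the correction.

Splitting is sequential, so there is no averaging and no dispersion term. We show that quadratic and separable potentials satisfy a stronger endpoint inequality, whose additional negative term does the same work. We also show that, without such structure, the method can cycle.

### 1.1 Summary of contributions

- **Unconditional stability.** If one potential is quadratic and the other is separable in some orthonormal basis, an explicit energy decreases for every step size and the iterates converge to a steady state (Theorem 1). This covers every pair of positive semidefinite matrices.
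- **Failure for general convex potentials.** There are convex potentials with a unique steady state for which the method has a nonconstant periodic orbit (Theorem 2).
- **Accuracy independent of stiffness.** The error is $\mathcal O(h)$ when both parts are stiff and $\mathcal O(h^2)$ when the middle operator is Lipschitz. The bounds involve no commutators and no norm of the linear operator (Theorem 3).

### 1.2 Related work

**Balanced splitting.** Speth et al. (2013) introduce both balanced methods and study their accuracy and linear stability. Wu et al. (2019) propose a related variant for reacting flows. We know of no unconditional stability theorem for rebalanced splitting with noncommuting or nonlinear operators.

**Control variates and resolvent splitting.** Simple balancing and rebalancing are sequential analogues of Options I and II of SCAFFOLD (Karimireddy et al., 2020). Our proof strategy comes from the Option-I analysis of Tovmasyan et al. (2026). Energies that add the squared errors of the state and the correction are standard for Douglas–Rachford splitting (Lions and Mercier, 1979), which uses resolvents rather than flows. They also appear in Mishchenko et al. (2022), where the local runs have random length, and in Mangold et al. (2025), where their duration is at most the inverse smoothness constant.

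**Order reduction.** Strang splitting can lose accuracy when the reaction is incompatible with the boundary conditions (Hundsdorfer and Verwer, 2003). Einkemmer and Ostermann (2015) and Bertoli and Vilmart (2020) restore second order with corrections adapted to the boundary conditions. Rebalancing uses no such information. Our error analysis uses the familiar technique of perturbing the reference solution to cancel the leading local error.

**Cycling examples.** Goujaud et al. (2023) combine roots-of-unity cycles with convex interpolation for the heavy-ball method. Bolte and Pauwels (2022) build convex counterexamples from prescribed sublevel sets. Our construction draws on both ideas.

## 2 Preliminaries

We consider
$$\dot u\in-\partial A(u)-\partial B(u),\qquad u\in\mathbb R^d.\tag{1}$$

**Assumption 1 (Convexity).** The functions $A,B:\mathbb R^d\to\mathbb R$ are convex, and $A+B$ has a minimizer.

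A *steady pair* is a pair $(u^\star,c^\star)$ with $c^\star\in\partial A(u^\star)$ and $-c^\star\in\partial B(u^\star)$. Every minimizer of $A+B$ belongs to one.

We call a convex function *separable* if it equals $\sum_iF_i(\langle e_i,x\rangle)$ for some orthonormal basis $(e_i)$ and convex functions $F_i$. Convex quadratics are separable in an eigenbasis.

**Assumption 2 (Structure).** One of $A,B$ is quadratic and the other is separable.

The two bases may be unrelated. An example is a symmetric finite-difference discretization of $u_t=\nabla\cdot(a(x)\nabla u)-g(x,u)$ with $g$ nondecreasing in $u$.

We use three standard facts (Brezis, 1973, Chapter III). For convex $F$ and continuous $c(\cdot)$, the inclusion $\dot x\in-\partial F(x)+c(t)$ has a unique absolutely continuous solution from each initial point. Two such solutions satisfy
$$\|x(t)-x'(t)\|\le\|x(0)-x'(0)\|+\int_0^t\|c-c'\|.\tag{2}$$
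For constant $c$ and $\phi=F-\langle c,\cdot\rangle$,
$$\phi(x(s))-\phi(x(t))=\int_s^t\|\dot x\|^2\ge\frac{\|x(t)-x(s)\|^2}{t-s},\qquad s<t.\tag{3}$$
For constant $c$, we write $S_F^\tau(x;c)$ for the solution at time $\tau$ started from $x$.

### 2.1 Rebalanced splitting

> **Algorithm 1** (Speth et al., 2013). Given $u_0,c_0\in\mathbb R^d$ and $h>0$, for $n=0,1,\dots$ set
> 1. $v_n=S_A^{h/2}(u_n;c_n)$
> 2. $w_n=S_B^{h}(v_n;-c_n)$
> 3. $u_{n+1}=S_A^{h/2}(w_n;c_n)$
> 4. $c_{n+1}=c_n+(u_n-2v_n+2w_n-u_{n+1})/(2h)$

Steady pairs are fixed points of Algorithm 1. Keeping $c_n=0$ gives Strang splitting. Taking $c_n=\frac12(\nabla A-\nabla B)(u_n)$ gives simple balancing. For scalar quadratics with curvatures $\lambda_A,\lambda_B>0$, the multiplier of simple balancing tends to $\frac12(1-\lambda_B/\lambda_A)$ as $h\to\infty$, so it is unstable for large $h$ when $\lambda_B>3\lambda_A$.

## 3 Theoretical results

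### 3.1 Stability

Call $F$ **$\theta$-firm** if, for all $\tau>0$ and $x,c,p\in\mathbb R^d$, the endpoint $y=S_F^\tau(x;c)$ and the function $\phi=F-\langle c,\cdot\rangle$ satisfy
$$2\tau[\phi(y)-\phi(p)]\le\|x-p\|^2-\|y-p\|^2-\theta\|y-x\|^2.\tag{4}$$
The case $\theta=0$ is classical. It is the noiseless, continuous-time form of the endpoint bound used by Tovmasyan et al. (2026).

**Lemma 1 (Endpoint inequality).** *Convex functions are $0$-firm, separable convex functions are $\frac12$-firm, and convex quadratics are $\frac23$-firm.*

Fix a steady pair and define the nonnegative functions
$$\hat A(x)=A(x)-A(u^\star)-\langle c^\star,x-u^\star\rangle,\qquad \hat B(x)=B(x)-B(u^\star)+\langle c^\star,x-u^\star\rangle.$$
We measure the error and the movement in step $n$ by
$$\Psi_n=\|u_n-u^\star\|^2+h^2\|c_n-c^\star\|^2+h\hat A(u_n),$$
$$E_n=\|v_n-u_n\|^2+\|w_n-v_n\|^2+\|u_{n+1}-w_n\|^2 .$$

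**Proposition 1 (One step).** *Suppose Assumption 1 holds, $A$ is $\theta_A$-firm and $B$ is $\theta_B$-firm, where $\theta_A,\theta_B>0$ and*
$$\Gamma:=\frac14\Big(\frac1{2+\theta_A}+\frac1{\theta_B}+\frac1{\theta_A}\Big)\le1 .$$
*Then, for every $h>0$,*
$$\Psi_{n+1}+2h[\hat A(v_n)+\hat B(w_n)]+(1-\Gamma)\min\{\theta_A,\theta_B\}E_n\le\Psi_n .$$

Combining this with Lemma 1 gives the main result.

**Theorem 1 (Unconditional stability).** *Suppose Assumptions 1 and 2 hold. For every $h>0$, every $(u_0,c_0)$ and every steady pair, $\Psi_n$ is nonincreasing and*
$$\sum_{n\ge0}\Big(2h[\hat A(v_n)+\hat B(w_n)]+\frac{E_n}{80}\Big)\le\Psi_0.\tag{5}$$
*Moreover, $(u_n,c_n)$ converges to a steady pair.*

The constants do not depend on the dimension, the step size or the stiffness. Table 1 compares the methods.

**Table 1.** Problems on which stability holds for every step size.

| Method | Keeps steady states | Symmetric linear parts | Nonlinear parts |
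|---|---|---|---|
| Strang | No | All | All convex potentials |
| Simple balanced | Yes | Fails for scalars | Fails |
| Rebalanced, earlier analysis | Yes | Decoupled problems | None known to us |
| **Rebalanced, this work** | Yes | All | Quadratic with separable |

**Proof overview.** We apply (4) to the three substeps with $p=u^\star$, and (3) to the first substep. The distances telescope. The terms containing the frozen correction add up to its inner product with $u_n-2v_n+2w_n-u_{n+1}$, which is exactly the vector in line 4. They therefore telescope too, leaving the remainder $h^2\|c_{n+1}-c_n\|^2$. The negative squared increments absorb this remainder when $\Gamma\le1$. Appendix A gives the details.

#### 3.1.1 Limits of Theorem 1

**Theorem 2 (A periodic orbit).** *For every $h>0$ there are convex piecewise-linear functions $A,B$ on $\mathbb R^{16}$ and an initial pair $(u_0,c_0)$ such that $0$ is the unique minimizer of $A+B$, while the iterates of Algorithm 1 are periodic with $\|u_n\|=\|u_0\|>0$.*

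*Furthermore, for every $C>0$ there are $C^\infty$ strongly convex $A,B$ on $\mathbb R^{16}$ and an initial pair with $\sum_nE_n>C\Psi_0$.*

**Scope.** Assumption 2 therefore cannot be dropped, and no constant rescues (5) for smooth strongly convex potentials. The periodic orbit uses a specially chosen $c_0$. We do not decide two intermediate cases: a quadratic paired with an arbitrary convex potential, and two nonquadratic separable potentials.

**Construction.** A stiff quadratic flow projects onto a subspace and loses the whole normal component. A convex flow with many separated speeds can follow a curved path and convert part of that component into outward motion. On one oscillating mode, an outward gain of $3/8$, measured against the squared normal component, cancels the damping of the method. Convexity limits the gain because the flow must also approach the opposite side of the orbit. Combining four frequencies with Fejér weights makes the orbit asymmetric enough to permit the required gain. The proof is in Appendix B.

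### 3.2 Accuracy

In this section $A$ is quadratic with Hessian $H\succeq0$. Define
$$\|x\|_h^2=\|x\|^2+\tfrac h2\langle Hx,x\rangle,\qquad \|(u,c)\|_*^2=\|u\|_h^2+h^2\|c\|^2 .$$

**Proposition 2 (Nonexpansiveness).** *If $B$ is convex and separable, one step of Algorithm 1 is nonexpansive in $\|\cdot\|_*$ for every $h>0$.*

Let $u(\cdot)$ solve (1) on $[0,T]$, and define the exact correction
$$c(t)=\nabla A(u(t))+\tfrac12\dot u(t).$$
For differentiable $B$ this equals $-\nabla B(u(t))-\frac12\dot u(t)$. Its derivatives are then time derivatives of the solution and of the reaction along the solution.

**Theorem 3 (Error bounds).** *Start Algorithm 1 from $(u(0),c(0))$, and let $\mathrm{err}=\max_{nh\le T}\|u_n-u(nh)\|$. There is a universal constant $C$ for which the following hold.*

1. *If $B$ is convex and separable and $u\in C^2$, then for every $h>0$,*
$$\mathrm{err}\le Ch\int_0^T\big(\|\dot c\|+\|\ddot u\|\big).$$
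2. *If also $\nabla B$ is $L$-Lipschitz and $u\in C^3$, then for every $h>0$,*
$$\mathrm{err}\le Ch^2\Big[\|\dot c(0)\|+\int_0^T\big(\|\ddot c\|+\|u^{(3)}\|+L\|\dot c\|\big)\Big].$$
3. *If $\nabla B$ is replaced by an arbitrary $L$-Lipschitz vector field, $u\in C^3$ and $hL\le1$, the bound in part 2 holds with an additional factor $e^{CLT}$.*

Part 1 allows both operators to be arbitrarily stiff. Parts 2 and 3 do not involve $H\nabla B(u)$, the quantity that blows up under mesh refinement when the reaction is incompatible with the boundary conditions. Strang splitting satisfies none of these bounds, since their right-hand sides vanish at a steady state.

**Proof idea.** Run at half speed, the exact solution solves each subproblem with the time-dependent correction $\pm c(t)$. Freezing the correction causes a local error of order $h^2$, and Proposition 2 lets us add these errors. For second order, we shift the reference solution by a bounded function of $hH$ applied to $h^2\dot c$, which cancels the leading local error. See Appendix C.

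## 4 Conclusion

Rebalanced splitting is unconditionally stable for noncommuting symmetric dissipative linear operators, and remains so when one of them is replaced by a componentwise monotone nonlinearity. With a Lipschitz reaction, it is second-order accurate uniformly in the stiffness of the linear part. Convexity alone does not ensure convergence. Whether a quadratic can be paired with an arbitrary convex potential remains open.

## Appendix A. Proofs of Lemma 1, Proposition 1 and Theorem 1

### A.1 The endpoint inequality

**Convex functions.** By convexity and (3),
$$\tfrac12\tfrac{d}{dt}\|x(t)-p\|^2\le\phi(p)-\phi(x(t))\le\phi(p)-\phi(y).$$
Integration gives (4) with $\theta=0$.

For separable functions the flow decouples and (4) is additive over coordinates, so we may assume $d=1$. Put
$$D(p)=\tau[\phi(y)-\phi(p)]+(y-x)(y-p).$$
Expanding the squares shows that (4) is equivalent to $2D(p)\le(1-\theta)(y-x)^2$.

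**Scalar convex functions.** If $x=y$, the case $\theta=0$ suffices. Otherwise reflect so that $\ell=x-y>0$. By (3), the trajectory is constant between any two times at which it takes the same value. It is therefore monotone.

Each $p\in[y,x]$ lies on the trajectory, so (3) gives $\tau[\phi(p)-\phi(y)]\ge(p-y)^2$. Hence
$$D(p)\le\ell(p-y)-(p-y)^2\le\ell^2/4 .$$
In particular $D(x)\le0=D(y)$. Since $D$ is concave, $D(p)\le0$ for $p>x$.

Because $x(t)\ge y$, the left derivative satisfies $\phi'_-(y)\le-\dot x(t)$ almost everywhere, so $\tau\phi'_-(y)\le\ell$. For $p<y$ this gives $D(p)\le(\tau\phi'_-(y)-\ell)(y-p)\le0$. Thus (4) holds with $\theta=\frac12$.

**Scalar quadratics.** Let $\phi''=\lambda$ and $a=\tau\lambda$. If $\lambda=0$, then $D\equiv0$. Otherwise $\phi'(x(t))=e^{-\lambda t}\phi'(x)$, which gives
$$\tau\phi'(y)=-r(y-x),\qquad r=\frac a{e^a-1}\in(0,1).$$
Therefore
$$2D(p)=-2(1-r)(y-x)(p-y)-a(p-y)^2\le\frac{(1-r)^2}{a}(y-x)^2 .$$
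It remains to show $(1-r)^2/a\le\frac13$. This is immediate for $a\ge3$. For $\xi=a/2\le\frac32$, use $r=\xi\coth\xi-\xi$ and
$$\xi\coth\xi-1=\sum_{j\ge1}\frac{2\xi^2}{\xi^2+j^2\pi^2}\ge\frac{\xi^2/3}{1+\xi^2/\pi^2}\ge\frac{\xi^2}4 .$$
Then $(1-r)^2/a\le\frac\xi2(1-\frac\xi4)^2\le\frac8{27}$. ∎

### A.2 Proof of Proposition 1

Translate so that $u^\star=0$. Drop the index $n$, mark step $n+1$ by a plus sign, and set
$$z=h(c-c^\star),\qquad \delta_1=v-u,\quad\delta_2=w-v,\quad\delta_3=u^+-w .$$
Applying (4) with $p=0$ to the three substeps gives
$$\begin{aligned}
h\hat A(v)-\langle z,v\rangle&\le\|u\|^2-\|v\|^2-\theta_A\|\delta_1\|^2,\\
2h\hat B(w)+2\langle z,w\rangle&\le\|v\|^2-\|w\|^2-\theta_B\|\delta_2\|^2,\\
h\hat A(u^+)-\langle z,u^+\rangle&\le\|w\|^2-\|u^+\|^2-\theta_A\|\delta_3\|^2 .
\end{aligned}\tag{6}$$
Applying (3) to the first substep gives
$$h\hat A(v)-h\hat A(u)-\langle z,v-u\rangle\le-2\|\delta_1\|^2 .$$
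Add the four inequalities. By line 4 of Algorithm 1, the terms containing $z$ sum to
$$\langle z,u-2v+2w-u^+\rangle=2\langle z,z^+-z\rangle=\|z^+\|^2-\|z\|^2-\|z^+-z\|^2 .$$
With $Q=(2+\theta_A)\|\delta_1\|^2+\theta_B\|\delta_2\|^2+\theta_A\|\delta_3\|^2$, we obtain
$$\Psi^++2h[\hat A(v)+\hat B(w)]+Q\le\Psi+\|z^+-z\|^2 .$$
Since $z^+-z=\frac12(\delta_2-\delta_1-\delta_3)$, Cauchy–Schwarz gives $\|z^+-z\|^2\le\Gamma Q$. Finally, $Q\ge\min\{\theta_A,\theta_B\}E_n$. ∎

### A.3 Proof of Theorem 1

By Lemma 1 we can take $(\theta_A,\theta_B)=(\frac23,\frac12)$ or $(\frac12,\frac23)$. These give $\Gamma=\frac{31}{32}$ and $\Gamma=\frac{39}{40}$. Proposition 1 now shows that $\Psi_n$ is nonincreasing, and summing it proves (5).

Thus $(u_n,c_n)$ is bounded and $E_n\to0$. Let $(\bar u,\bar c)$ be a cluster point. By (2),
$$S_A^{h/2}(\bar u;\bar c)=\bar u=S_B^h(\bar u;-\bar c).$$
Inequality (4) with $x=y$ shows that $\bar u$ minimizes both $A-\langle\bar c,\cdot\rangle$ and $B+\langle\bar c,\cdot\rangle$. So $(\bar u,\bar c)$ is a steady pair. The energy formed with this pair is nonincreasing and tends to zero along a subsequence. Hence it tends to zero. ∎

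## Appendix B. Proof of Theorem 2

Dividing the potentials and the correction by $h$ converts an example for $h=1$ into one for any $h$. We take $h=1$ and write $z$ for the correction. Complex spaces are regarded as real Euclidean spaces.

### B.1 A periodic orbit of a linear model

Let $e,f\in\mathbb R^2$ be unit vectors with $\langle e,f\rangle=k\in(0,1)$. Let $P_A,P_B$ be the orthogonal projections of $\mathbb C^2$ onto $\mathbb Ce$ and $\mathbb Cf$. For a real gain $G$, consider
$$\begin{aligned}
v&=u+\tfrac12P_Az, & w&=GP_Bv-P_Bz,\\
u^+&=GP_Aw+\tfrac12P_Az, & z^+&=z+\tfrac12(u-2v+2w-u^+).
\end{aligned}\tag{7}$$
We seek $u\in\mathbb Ce$ and $z\in\mathbb C^2$ with $(u^+,z^+)=\zeta(u,z)$, where $\zeta=e^{\mathrm i\omega}$. Put $\mu=\zeta-1$.

Identify $u,v,w$ with their coordinates along $e,e,f$. Let $z_A,z_B$ be the coordinates of $P_Az,P_Bz$, which together determine $z$. With $m=v+\mu u/2$, the equations are
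$$v=u+\tfrac12z_A,\quad w=Gkv-z_B,\quad \zeta u=Gkw+\tfrac12z_A,\quad \mu z_A=kw-m,\quad \mu z_B=w-km .$$
Set $u=1$ and $z_A=2p$. The first three equations determine $v$, $w$ and $z_B$. The fourth gives
$$p=\frac{\zeta-G(1+\mu/2)}{1+G+2G\mu}.$$
The fifth reads $\zeta(\zeta-p)=Gk^2[(1+G\mu)(1+p)+\mu/2]$. Substituting $p$ turns it into
$$4+11\mu+11\mu^2+4\mu^3-k^2\big[4+(3+8G)\mu+(4G+3G^2)\mu^2\big]=0.\tag{8}$$

Let $s=2-2\cos\omega$, so that $\mu^2+s\mu+s=0$. The polynomial in (8) equals $(\mu^2+s\mu+s)(4\mu+4(1-k^2)/s)$ provided
$$k^2=\frac{7-4s}{8G-1},\qquad 4(1-k^2)=s\big[11-4s-k^2(4G+3G^2)\big].$$
Substitute the first condition into the second. The resulting equation holds at $(G,s)=(1,0)$, and its linearization there is $\frac47[8(G-1)+4s]=4s$. By the implicit function theorem, every small $\omega>0$ admits a solution with
$$G=1+\tfrac38s+\mathcal O(s^2),\qquad 1-k^2=s+\mathcal O(s^2).\tag{9}$$
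As $\omega\to0$, we have $p\to0$ and $v,w\to1$.

### B.2 Combining four frequencies

For a large integer $N$, take the direct sum of four such blocks with $\omega_j=2\pi j/N$, $j=1,\dots,4$. The space is $\mathbb C^8\cong\mathbb R^{16}$. Scale the solution in block $j$ so that
$$(1-k_j^2)|u|^2=\alpha_j:=(5-j)/10 .$$
The weights $\alpha_j$ sum to one. Since the Fejér kernel $1+2\sum_{j=1}^4(1-j/5)\cos j\xi$ is nonnegative,
$$\rho_n:=\sum_j\alpha_j\cos n\omega_j\in[-\tfrac14,1].\tag{10}$$

Let $U$ multiply block $j$ by $e^{\mathrm i\omega_j}$. It is an isometry with $U^N=I$ and $\sum_{n=0}^{N-1}U^n=0$. It commutes with the block operators $G,P_A,P_B$. Recursion (7) has the periodic solution
$$(u_n,v_n,w_n,z_n)=U^n(u_0,v_0,w_0,z_0).$$

### B.3 Realizing the orbit by convex flows

We construct $A$ and $B$ by the same procedure, from the following data.

| $F$ | Projection $P$ | Start $x$ | Forcing $b$ | Time $\tau$ | Set $Z$ |
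|---|---|---|---|---|---|
| $B$ | $P_B$ | $v_0$ | $-z_0$ | $1$ | $\{w_0\}$ |
| $A$ | $P_A$ | $w_0$ | $z_0$ | $1/2$ | $\{u_1,v_1\}$ |

Let $V$ be the range of $P$, and put $t=Px$, $\nu=x-t$ and $\kappa=(G-I)t$. By (7), the required endpoint is $t+\kappa+\tau Pb\in Z$. Denote blocks by superscripts. As $N\to\infty$, (9) gives
$$\|\nu^{j}\|^2\to\alpha_j,\qquad\langle\kappa^{j},t^{j}\rangle\to\tfrac38\alpha_j.\tag{11}$$
Also, each $y\in Z$ satisfies $y^j=(1+o(1))t^j$, with a complex factor.

**The path.** Let $J=26$, and let $\Lambda$ be a large number, chosen after $N$. For $1\le i\le J$ define
$$s_i=\frac{2(i-1)}{J(J-1)}\kappa-\frac\nu J,\qquad x_J=x,\qquad x_{i-1}=x_i+s_i+\Lambda^{-i}Pb .$$
The path moves from $x_i$ to $x_{i-1}$ at constant velocity in time $\Lambda^{-i}$. It reaches $x_0\in V$ and then moves with velocity $Pb$ until time $\tau$. Since $\sum_is_i=\kappa-\nu$, it ends at the required point.

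To solve $\dot x\in-\partial F(x)+b$, this path needs the subgradient $g_0=b-Pb$ on its final part and $g_i=g_0-\Lambda^is_i$ on $[x_i,x_{i-1}]$. Set
$$F_0=0,\qquad F_i=F_{i-1}+\langle g_i,x_i-x_{i-1}\rangle,$$
$$\ell_0(y)=\langle g_0,y\rangle,\qquad \ell_i(y)=F_{i-1}+\langle g_i,y-x_{i-1}\rangle,\qquad F(y)=\max_{i,n}\ell_i(U^ny).$$
The function $F$ is convex, piecewise linear and $U$-invariant. As $\Lambda\to\infty$,
$$F_i/\Lambda^i\to\|s_i\|^2>0\quad(i\ge1),\qquad x_i\to\bar x_i=t+\lambda_i\kappa+\tfrac iJ\nu,$$
for some numbers $\lambda_i\in[0,1]$.

Assign level $l$ to $x_l$ and level $0$ to the points of $Z$. We claim that, for $N$ large and then $\Lambda$ large,
$$\ell_i(U^ny)\le F_l\quad\text{for all $i,n$ and every point $y$ of level $l$.}\tag{12}$$

*Case 1: $i<l$.* The left side is $\mathcal O(\Lambda^i)$, while $F_l$ is positive and of order $\Lambda^l$.

*Case 2: $l=0$ and $i\le1$.* Both $\ell_0$ and $\ell_1$ vanish on $V$, because $g_0,g_1\perp V$.

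*Case 3: $l\ge1$ and $i\in\{l,l+1\}$.* Here $\ell_i(U^nx_l)-F_l=\langle g_i,U^nx_l-x_l\rangle$, which is zero if $N$ divides $n$. Otherwise it suffices to show $\langle s_i,U^n\bar x_l-\bar x_l\rangle>0$. In block $j$, both $s_i$ and $\bar x_l$ are real combinations of $t^j$ and $\nu^j$. Hence this inner product equals
$$\sum_j(1-\cos n\omega_j)\Big[\frac l{J^2}\|\nu^j\|^2-\frac{2(i-1)}{J(J-1)}\langle\kappa^j,t^j+\lambda_l\kappa^j\rangle\Big].$$
Put $\beta=\frac{3J}{4(J-1)}=\frac{39}{50}$. The bracket does not depend on $n$, and by (11) it tends to $\alpha_j[l-\beta(i-1)]/J^2>0$. Since $\cos n\omega_1<1$, the sum is positive for large $N$.

*Case 4: $i\ge l+2$.* Let $\bar y$ be the limit of $y$ as $\Lambda\to\infty$. Then
$$\Lambda^{-i}[\ell_i(U^ny)-F_l]\to-\langle s_i,U^n\bar y-\bar x_{i-1}\rangle .$$
By (11), as $N\to\infty$ and uniformly in $n$,
$$J^2\langle s_i,U^n\bar y-\bar x_{i-1}\rangle=(i-1)(1-\beta+\beta\rho_n)-l\rho_n+o(1).$$
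The main term is affine in $\rho_n$. It is at least $1$ at $\rho_n=1$, and at least $1-\frac54\beta=\frac1{40}$ at $\rho_n=-\frac14$. By (10), the inner product is positive for large $N$. This proves (12).

**The flows.** By (12) and convexity, $F=\ell_i$ on $[x_i,x_{i-1}]$, so $g_i$ is a subgradient there. Likewise $F=0$ on the convex hull $K\subset V$ of all $U$-images of $Z\cup\{x_0\}$. Every $\ell_0\circ U^{-n}$ is active on $K$, so every $U^ng_0$ is a subgradient on $K$. The path is therefore the flow of $F$ with forcing $b$.

For $F=A$, the segment from $u_1$ to $v_1$ also lies in $K$. Traversed with velocity $P_Az_1=z_1-Ug_0$, it is the flow with forcing $z_1$. All three substeps of (7) are thus realized. By $U$-invariance, Algorithm 1 follows the periodic orbit forever.

**The steady state.** Averaging $\ell_0\circ U^n$ over $n$ gives $F\ge0$. Also $0=\frac1N\sum_nU^nx_0\in K$, so $A(0)=B(0)=0$.

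Suppose $F(y)=0$. The numbers $\ell_1(U^ny)=\langle g_1,U^ny\rangle$ are nonpositive and sum to zero, so all of them vanish. For $N>8$ the sequences $\cos n\omega_j$ and $\sin n\omega_j$ are linearly independent, so $y^j\perp\mathbb Cg_1^j$ for each $j$. For large $\Lambda$, the line $\mathbb Cg_1^j$ is the orthogonal complement of $V$ in block $j$. Hence $y\in V$. The ranges of $P_A$ and $P_B$ meet only at $0$, so $0$ is the unique minimizer of $A+B$.

### B.4 Smooth potentials

Convolve each $F$ with a radial mollifier of radius $\varepsilon$ and add $\varepsilon\|\cdot\|^2$. The result $F_\varepsilon$ is smooth, strongly convex and $U$-invariant. Its gradient at $0$ is fixed by $U$ and hence vanishes, so $(0,0)$ is the steady pair.

Trajectories of $F$ and $F_\varepsilon$ with bounded forcings $b$ and $b'$ stay in a fixed ball for bounded times. By convexity,
$$\tfrac12\tfrac d{dt}\|x-x'\|^2\le2\sup|F-F_\varepsilon|+\|b-b'\|\,\|x-x'\|,$$
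with the supremum taken over that ball. Any fixed number of steps therefore converges to the periodic orbit as $\varepsilon\to0$, while $\Psi_0$ stays bounded. On that orbit $E_n$ is a positive constant, so $\sum_nE_n/\Psi_0\to\infty$. ∎

## Appendix C. Proofs of Proposition 2 and Theorem 3

### C.1 Proof of Proposition 2

Consider two scalar convex flows of duration $h$ with the same potential and constant forcings that differ by $b/h$. Let $\eta(t)$ be their difference, $X=\eta(0)$ and $Y=\eta(h)$. We claim that
$$Y^2\le X^2+2bY-\tfrac12(Y-X)^2,\tag{13}$$
or equivalently $2Y(X+b-Y)+\frac12(Y-X)^2\ge0$.

This is clear for $Y=0$, so by symmetry assume $Y>0$. Monotonicity of the subdifferential gives $\dot\eta\le b/h$ wherever $\eta>0$. If $\eta$ has no zero, then $Y\le X+b$ and the claim follows. Otherwise, integrating from its last zero gives $0<Y\le b$. The expression is then at least $2XY+\frac12(Y-X)^2=\frac12(X+Y)^2$.

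Now take the difference of two runs of Algorithm 1. In the $A$-substeps it follows the flow of $\frac12\langle Hx,x\rangle$, forced by the difference of the corrections. For the $B$-substep, summing (13) over coordinates gives the middle inequality of (6) with $\theta_B=\frac12$ and without the $\hat B$ term. The calculation in A.2 then applies with $\Gamma=\frac{31}{32}$, and $\Psi$ is the squared $\|\cdot\|_*$-distance between the runs. ∎

### C.2 The first-order bound

Write $\tau=h/2$, $t_n=nh$ and $I_n=[t_n,t_{n+1}]$. All implied constants below are universal.

For $0<s\le\tau$ and $\lambda\ge0$, we have $(1+\tau\lambda)e^{-2s\lambda}\le\tau/s$. Variation of constants therefore gives
$$\dot\eta=-H\eta+q(s)\quad\Longrightarrow\quad\|\eta(\tau)\|_h\le\|\eta(0)\|+h\sup\|q\|.\tag{14}$$

The definition of $c(t)$ gives
$$\tfrac12\dot u=-\nabla A(u)+c(t),\qquad\tfrac12\dot u\in-\partial B(u)-c(t).$$
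Thus the exact solution, run at half speed, solves the three subproblems with time-dependent corrections. It passes through $u(t_n+\sigma h)$ for $\sigma=0,\frac14,\frac34,1$.

Apply one step of Algorithm 1 to a pair $(\tilde u,\tilde c)$. Let $\eta_0,\dots,\eta_3$ be the deviations of its four states from these four points. Then
$$h(\tilde c^+-\tilde c)=\tfrac12(\eta_0-2\eta_1+2\eta_2-\eta_3)+\tfrac12W_n,\tag{15}$$
where $W_n=u(t_n)-2u(t_n+\frac h4)+2u(t_n+\frac{3h}4)-u(t_{n+1})$. This combination vanishes on quadratic polynomials. Taylor's formula bounds it by $\mathcal O(h\int_{I_n}\|\ddot u\|)$ and, when $u\in C^3$, by $\mathcal O(h^2\int_{I_n}\|u^{(3)}\|)$.

Take $(\tilde u,\tilde c)=(u(t_n),c(t_n))$. By (2) and (14), the quantities $\|\eta_1\|$, $\|\eta_2\|$ and $\|\eta_3\|_h$ are $\mathcal O(h\int_{I_n}\|\dot c\|)$. With (15), this gives
$$\big\|(\tilde u^+,\tilde c^+)-(u(t_{n+1}),c(t_{n+1}))\big\|_*=\mathcal O\Big(h\int_{I_n}\|\dot c\|+\|W_n\|\Big).\tag{16}$$
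By Proposition 2, the global error is at most the sum of these local errors. This proves part 1.

### C.3 The second-order bound

If $hL>1$, part 2 follows from (16) and the second bound on $W_n$. Assume $hL\le1$. For $a\ge0$ define
$$p_1(a)=\frac12\int_0^1e^{-a(1-\xi)}\Big(\frac12+\frac\xi4\Big)d\xi,\qquad p_3(a)=\frac12\int_0^1e^{-a(1-\xi)}\Big(\frac54+\frac\xi4\Big)d\xi,$$
$$\chi(a)=\frac{e^{-a}(1-p_1(a))-p_3(a)}{1-e^{-2a}} .$$
Since $p_1(0)+p_3(0)=\frac5{16}+\frac{11}{16}=1$, the function $\chi$ extends continuously to $0$. It is $\mathcal O(1/a)$ at infinity. Hence $\|\chi(\tau H)x\|_h=\mathcal O(\|x\|)$, uniformly in $H$.

Put $g_n=h^2\dot c(t_n)$ and use the reference pair
$$\tilde u_n=u(t_n)+\chi(\tau H)g_n,\qquad\tilde c_n=c(t_n)-\frac{g_n}{2h}.$$
Let $R_n=h^2\int_{I_n}(\|\ddot c\|+\|u^{(3)}\|+L\|\dot c\|)$. Then $\|g_{n+1}-g_n\|\le R_n$ and $hL\|g_n\|\le R_n$. For $0\le\sigma\le1$, Taylor's formula gives
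$$h\big(\tilde c_n-c(t_n+\sigma h)\big)=-(\tfrac12+\sigma)g_n+\mathcal O(R_n).$$

Apply one step to $(\tilde u_n,\tilde c_n)$, so that $\eta_0=\chi(\tau H)g_n$. Integrating the three deviation equations gives
$$\begin{aligned}
\eta_1&=e^{-\tau H}\eta_0-p_1(\tau H)g_n+\mathcal O(R_n),\\
\eta_2&=\eta_1+g_n+\mathcal O(R_n),\\
\eta_3&=e^{-\tau H}\eta_2-p_3(\tau H)g_n+\mathcal O(R_n).
\end{aligned}$$
In the middle line, $\frac12+\sigma$ has mean $1$ on $[\frac14,\frac34]$. By (2), the deviation is $\mathcal O(\|g_n\|+R_n)$ throughout that substep, so the difference of the $\nabla B$ terms contributes $\mathcal O(hL(\|g_n\|+R_n))=\mathcal O(R_n)$.

The definition of $\chi$ and (14) now give $\|\eta_3-\eta_0\|_h=\mathcal O(R_n)$. By (15), $h(\tilde c_n^+-\tilde c_n)=g_n+\mathcal O(R_n)$. Taylor's formula gives the same expression for $h(\tilde c_{n+1}-\tilde c_n)$. Therefore
$$\|(\tilde u_n^+,\tilde c_n^+)-(\tilde u_{n+1},\tilde c_{n+1})\|_*=\mathcal O(R_n).$$
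The initial distance to the reference pair is $\mathcal O(\|g_0\|)$, and
$$\|\tilde u_n-u(t_n)\|=\mathcal O\Big(\|g_0\|+\sum_{j<n}R_j\Big).$$
Summing the local errors with Proposition 2 proves part 2.

### C.4 General Lipschitz fields

Let $hL\le1$, and compare two steps whose inputs are at $\|\cdot\|_*$-distance $\Delta$. By Grönwall's inequality, the difference of their middle endpoints is within $\mathcal O(hL\Delta)$ of its value for $B=0$. By (14) and line 4 of Algorithm 1, this changes the difference of the outputs by $\mathcal O(hL\Delta)$ in $\|\cdot\|_*$. Proposition 2 with $B=0$ then shows that one step is $(1+\mathcal O(hL))$-Lipschitz.

The local estimate in C.3 used convexity of $B$ only to bound the deviation during the middle substep, and Grönwall's inequality supplies the same bound. Summing the local errors with amplification at most $e^{CLT}$ proves part 3. ∎
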